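\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\mathbb A}
\newcommand{\cN}{\mathcal N}
\newcommand{\hN}{\widehat{\mathcal N}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb I[#1]}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

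\title{{\bf Semiparametric Preference Optimization on Text:}\\
The Unknown Link Absorbs the Frequent Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under margin and continuity conditions, semiparametric preference optimization learns a parametric policy at nearly the root-$n$ rate without knowing the link between rewards and preferences. Text, however, is discrete. We show that the margin condition then fails already for log-linear policies, and we find the rate that replaces root-$n$. Let $p_1\ge p_2\ge\cdots$ be the frequencies of the distinct comparisons. A $d$-dimensional policy can be learned to accuracy of order $\delta$ only if $\sum_k\min(1,k\delta)\min(1,np_k\delta^2)\gtrsim d$. This holds for every feature map, even when the link is known to be nearly logistic. For generic features, a near-linear-time learner shows that the condition is also sufficient, with no logarithmic gap. Under Zipf's law $p_k\asymp k^{-a}$, the optimal rate is $n^{-1/(1+a)}$ for $1<a<2$ and $n^{-2/(4+a)}$ for $a>2$, whereas a known link gives $n^{-1/2}$. No finite degree of link smoothness restores root-$n$ on any discrete distribution. We also show that empirical AUC maximization misses the optimal Zipf rate by a power of $n$.
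\end{abstract}

\section{Introduction}

Direct Preference Optimization \citep{rafailov} fits a policy to pairwise preferences through a logistic link. \citet{kallus} observed that leaving the link unspecified turns the problem into a single-index model whose index is determined by the policy. That paper proposes three Semiparametric Preference Optimization (SPO) learners. Two of them, the orthogonalized learner OSPO and the ranking learner RSPO, have policy error $O(\sqrt{\log n/n})$ on parametric classes, so that not knowing the link is almost free. These rates rest on a mean-squared-error (MSE) margin condition, which is a quantitative form of identification, and on continuity conditions of the kind used in econometrics.

We ask how far such guarantees extend to the inputs of a language model. Prompts are strings. Their distribution is purely atomic, and its atoms can have very unequal sizes. With infinitely many atoms, the optimal policy is typically still identified. The question is how quickly it can be learned.

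The answer comes from a simple mechanism. Perturb the policy by $\delta$. The index of every comparison moves by about $\delta$, but an unknown link can bend so that the preference probabilities stay where they were. It is prevented from doing so only where two comparisons have indices within about $\delta$ of each other, and even there it can accommodate the more frequent one. The $k$th most frequent comparison has a chance of about $k\delta$ of being so close to a more frequent one. The head of the distribution, which holds most of the data, therefore carries almost no information about the perturbation. We show that this accounting is exact up to constants.

\subsubsection*{Summary of contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A lower bound for every discrete design.} We bound the error of every learner in terms of one explicit function of the comparison frequencies. The bound holds for all feature maps, dimensions, and sample sizes (Theorem~\ref{thm:lower}).
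\item \textbf{Smooth links.} We show that root-$n$ is unattainable at every finite smoothness (Theorem~\ref{thm:smooth}). With $s$ derivatives and Zipf exponent $1<a<2$, the optimal rate is $n^{-s/(2s+a-1)}$.
\item \textbf{A matching learner.} Matched SPO (MSPO) attains these rates for generic features without knowing the frequencies (Theorem~\ref{thm:upper}).
\item \textbf{Limits of existing learners.} The idealized OSPO objective is the same at almost every policy (Proposition~\ref{prop:margin}), and RSPO is polynomially suboptimal under every Zipf law (Theorem~\ref{thm:rspo}).
\end{itemize}

\subsubsection*{Roadmap}
\emph{Section~\ref{sec:setup}} sets up the problem and defines the quantity that governs it. \emph{Section~\ref{sec:lower}} states the lower bounds. \emph{Section~\ref{sec:upper}} presents MSPO and the resulting rates. \emph{Section~\ref{sec:rspo}} treats RSPO. \emph{Section~\ref{sec:related}} discusses earlier work, and \emph{Section~\ref{sec:conclusion}} notes what remains open. Proofs are in Appendix~\ref{sec:proofs}.

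\section{Preference Alignment on a Countable Prompt Space}\label{sec:setup}

This section specializes the model of \citet{kallus} to discrete prompts and log-linear policies. Our lower bounds carry over to any policy class containing such a family.

\subsection{The policy target and the preference data}

Let the prompt space be countable, the response space $\cY$ finite, and the reference policy $\pi_{\rm ref}$ positive. Given known features $\varphi(x,y)\in\R^d$ with $d\ge2$, set
\[
\pi_\vartheta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp\ip{\vartheta}{\varphi(x,y)},\qquad\vartheta\in\R^d.
\]
The reward is $\ip{\ts}{\varphi(x,y)}$ for an unknown unit vector $\ts$. The target policy maximizes it subject to $\E_x\KL(\pi\|\pi_{\rm ref})\le\kappa$. We take $\kappa>0$ small enough that, for every unit $\theta$, some $b_\theta\in(0,\infty)$ makes the divergence of $\pi_{\kappa,\theta}:=\pi_{b_\theta\theta}$ equal to $\kappa$. The target is then $\pi_{\kappa,\ts}$.

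We observe $n$ iid pairs $(w,z)$. Here $w=(x,y_0,y_1)\sim P$, the law $P$ is symmetric in the two responses, and
\[
z\mid w\sim\mathrm{Bern}\big(\Psi(t_{\ts}(w))\big),\qquad t_\theta(w)=\ip{\theta}{\phi(w)},\qquad\phi(w)=\varphi(x,y_1)-\varphi(x,y_0).
\]
A \emph{comparison} is a prompt together with an unordered pair of distinct responses. List the comparisons of positive probability so that their probabilities satisfy $p_1\ge p_2\ge\cdots$. Orient each one arbitrarily and let $\phi_k$ be its feature difference. If the list is finite, put $p_k=0$ and $\phi_k=0$ beyond its end.

\begin{definition}[Link classes]
Fix $L>1$ and let $\sigma$ be the logistic function. The class $\cL_1$ consists of the links $\Psi=\sigma\circ m$ where $m$ is odd and all its chord slopes lie in $[1/L,L]$. For an integer $s\ge2$, the class $\cL_s$ also requires $m\in C^s$ and $\|m^{(l)}\|_\infty\le L$ for $2\le l\le s$.
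\end{definition}

We may take $L$ as close to $1$ as we like. For $L=1.01$, the log-odds of every link in $\cL_1$ are within one percent of the Bradley--Terry log-odds.

\subsection{From a direction to a policy}

As in \citet{kallus}, policy error is measured in $L_1(P_x\times\pi_{\rm ref})$. It is equivalent to Euclidean error $|\cdot|$ in the direction.

\begin{lemma}[Policy error and direction error]\label{lem:policy}
Suppose the $\phi_k$ span $\R^d$ and $\E_x\max_y|\varphi(x,y)|^2<\infty$. There are $c,C>0$, depending only on $(P,\varphi,\pi_{\rm ref},\kappa)$, such that
\[
c|\theta-\theta'|\le\|\pi_{\kappa,\theta}-\pi_{\kappa,\theta'}\|_1\le C|\theta-\theta'|\qquad\text{for all unit }\theta,\theta'.
\]
\end{lemma}

Replacing an arbitrary learned policy by the nearest $\pi_{\kappa,\theta}$ at most doubles its error. Thus the rates in $n$ that we obtain for $\theta$ are also the rates for policy learning, including for learners that leave the policy class.

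\begin{definition}[Risk and optimal accuracy]
With $\ts$ uniform on the sphere, define
\[
R_s(\hat\theta,\delta)=\E_\varphi\E_{\ts}\sup_{\Psi\in\cL_s}\PP_{\ts,\Psi}\big(|\hat\theta-\ts|>\delta\big),\qquad
\delta^\star_{n,s}=\inf\Big\{\delta:\inf_{\hat\theta}R_s(\hat\theta,\delta)\le\tfrac12\Big\}.
\]
\end{definition}

The features may be deterministic. If they are random, they are drawn once, independently of $\ts$ and the $w_i$, and shown to the learner. The link is chosen after both the features and $\ts$. A lower bound on $R_s$ concerns typical directions, and in particular implies the same bound for the worst direction.

\subsection{Identification without a margin}

The MSE margin of \citet{kallus} asks that $\inf_f\|t_{\ts}-f(t_\theta)\|_2$ over all functions $f$ be at least a fixed multiple of the same infimum over affine $f$. The idealized OSPO objective is the log-likelihood of the predictions $\E[z\mid t_\theta(w)]$.

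\begin{proposition}[The margin fails on discrete designs]\label{prop:margin}
If the $\phi_k$ span $\R^d$, the MSE margin fails. Moreover, almost every $\theta$ has the same idealized OSPO objective as $\ts$.
\end{proposition}

Indeed, for almost every $\theta$, the map $\ip\theta\cdot$ is injective on the countable set $\{0,\pm\phi_1,\pm\phi_2,\dots\}$. Then $t_{\ts}$ is a function of $t_\theta$, and $\E[z\mid t_\theta(w)]=\E[z\mid w]$. Both indices have mean zero, so this function is affine only if $\theta=\pm\ts$.

Identification can nevertheless hold. Take infinitely many prompts, draw both responses from a uniform $\pi_{\rm ref}$, and let the $\varphi(x,y)$ be iid uniform on the unit ball. Almost surely the $\phi_k$ are dense near the origin, so any two directions disagree on the sign of some comparison. With $\vartheta$ restricted to a large ball, this example meets the realizability, boundedness, coverage, identification, and parametric entropy assumptions of \citet{kallus}. It does not meet the margin and continuity conditions, so our lower bounds do not contradict that paper's theorems.

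\subsection{The effective number of near ties}

\begin{definition}
For $\delta>0$, let
\[
\cN_s(\delta)=\sum_{k\ge1}\min(1,k^s\delta)\,\min(1,np_k\delta^2),\qquad\cN=\cN_1.
\]
\end{definition}

The second factor measures whether comparison $k$ is observed often enough to detect a change of size $\delta$ in its preference probability. The first factor is the price of the link. For $s=1$, it is roughly the chance that comparison $k$ nearly ties with a more frequent one.

\section{Lower Bounds for Link-Agnostic Learners}\label{sec:lower}

\subsection{Links with bounded slope}

The only condition we need on the features is a normalization.

\begin{assumption}[Scale]\label{asm:scale}
$\E_\varphi|\phi_k|^2\le B^2d$ for all $k$.
\end{assumption}

\begin{theorem}[Near ties are necessary]\label{thm:lower}
Under Assumption~\ref{asm:scale}, there is $c=c(B,L)>0$ with the following property. For all $d\ge2$, $n$, $P$, and $\delta\in(0,1]$ with $\cN(\delta)\le d/32$, every learner satisfies
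\[
R_1(\hat\theta,c\delta)\ge3/4.
\]
\end{theorem}

No choice of representation escapes the bound, and $c$ does not depend on $|\cY|$. In particular, the bound applies when three or more responses are available to tie the link down through Cauchy's functional equation, as in the identification argument of \citet{kallus}.

The proof builds a link under which the data resemble Bradley--Terry data from a randomly perturbed direction. The frequent comparisons must be matched exactly, since they may be observed arbitrarily often. Conditioning the perturbation so that this is possible costs $O(\cN(\delta))$ in relative entropy. So does the mismatch on all the other comparisons.

\subsection{Smooth links}

Smoothness limits how sharply the link can bend, and ties then matter at the coarser scale $\delta^{1/s}$.

\begin{theorem}[Smoothness does not restore root-$n$]\label{thm:smooth}
Let $s\ge1$ and suppose $|\phi_k|\le B$ for all $k$. There is $c=c(B,L,s,d)>0$ such that every learner satisfies $R_s(\hat\theta,c\delta)\ge3/4$ whenever $\delta\in(0,1]$ and
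\[
n\delta^2\sum_kp_k\min(1,k\delta^{1/s})\le1.
\]
Consequently $\sqrt n\,\delta^\star_{n,s}\to\infty$ for every fixed $P$ and every $s$.
\end{theorem}

By contrast, a known link gives error $O_P(n^{-1/2})$ for every $P$ whose features span $\R^d$. One simply inverts the link at the empirical win rates of $d$ comparisons with linearly independent features.

\section{Semiparametric Policy Optimization by Matching (MSPO)}\label{sec:upper}

The lower bound suggests a learner: find comparisons that nearly tie under the current policy, and difference out the link between them.

\subsection{The MSPO policy learner}

For each observed prompt, keep only its most often observed comparison, breaking ties by a fixed rule. Within the algorithm and its analysis, we relabel the kept comparisons so that their counts satisfy $n_1\ge n_2\ge\cdots$. Let $\bar z_k$ be the win rate of comparison $k$ in its chosen orientation, and put
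\[
\omega_k(r)=\min(1,n_kr^2),\qquad\hN(r)=\sum_k\min(1,k^sr)\,\omega_k(r).
\]
The learner uses constants $\epsilon,\gamma,\iota\in(0,1)$ and $C_0\ge1$, which are fixed in the proof. Start from an arbitrary unit $\theta$ and $r=r_0:=2\cos(\pi/40)$. While $\hN(r)\ge C_0d$, repeat the following steps.

\begin{enumerate}[leftmargin=*]
\item \textbf{Match.} Let $q=1$ if $r>\epsilon$ and $q=s$ otherwise, and let $h=\epsilon r^{1/q}$. Cut $[-1,1]$ into $\lceil2/h\rceil$ equal cells. In each cell, list in increasing order the $k$ for which $u_k=\ip\theta{\phi_k}$ lies in the cell. Split the list into consecutive groups of size $q+1$, dropping any remainder.
\item \textbf{Difference.} For each group $T$, choose from its values $u_k$ a unit vector $(a_k)_{k\in T}$ with $\sum_{k\in T}a_ku_k^l=0$ for $0\le l<q$. Set
\[
\omega_T=\min_{k\in T}\omega_k(r),\qquad M=\sum_T\omega_T,\qquad X_T=\sum_{k\in T}a_k(\phi_k-u_k\theta),
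\]
\[
G=\frac1M\sum_T\omega_T\Big(\sum_{k\in T}a_k\bar z_k\Big)X_T,
\]
with $G=0$ if there are no groups.
\item \textbf{Update.} Normalize $\theta+\gamma G$, round it to the lattice $(\iota r/\sqrt d)\mathbb Z^d$, and normalize again to obtain the new $\theta$. Replace $r$ by $(1-\iota)r$.
\end{enumerate}

The last iterate is $\hat\theta_{\rm MSPO}$. Since $\hN(r)\le nr^2$, there are $O(\log n)$ rounds, each taking $O(nd+n\log n)$ operations. For $s=1$, the groups are pairs of comparisons, as in RSPO. Unlike in RSPO, a pair is weighted by its \emph{rarer} member, and each comparison is used at most once per round.

\subsection{Error guarantees}

An upper bound needs a condition on the features, since otherwise they could all coincide.

\begin{assumption}[Generic features]\label{asm:generic}
The arrays $\varphi(x,\cdot)$ are independent across prompts. For every comparison $k$ and all orthonormal $\theta,e$, the variable $u=\ip\theta{\phi_k}$ has density at least $1/B$ on $[-1,1]$, and on $\{|u|\le1\}$,
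\[
\Var(\ip e{\phi_k}\mid u)\ge1/B,\qquad\E\big[\exp(\ip e{\phi_k}^2/B^2)\mid u\big]\le2.
\]
\end{assumption}

Standard Gaussian features satisfy Assumptions~\ref{asm:scale} and~\ref{asm:generic} with an absolute $B$. Features uniform on the unit ball satisfy both with $B$ depending on $d$, and they are also bounded.

\begin{theorem}[Near ties are sufficient]\label{thm:upper}
Suppose Assumption~\ref{asm:generic} holds and $s\ge1$. The constants of MSPO can be chosen, depending only on $(B,L,s)$, so that the following holds for some $C=C(B,L,s,|\cY|)$. For all $d\ge2$, $n$, $P$, and $\delta\in(0,1]$ with $\cN_s(\delta)\ge Cd$,
\[
R_s(\hat\theta_{\rm MSPO},\delta)\le1/4.
\]
\end{theorem}

\subsection{Rate comparison}

\begin{corollary}[Optimal rates]\label{cor:rates}
Suppose Assumptions~\ref{asm:scale} and~\ref{asm:generic} hold. In (i) and (ii), all constants depend only on $(B,L,|\cY|)$.
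\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\cN(\delta_n)=d$ and $\delta_n\le c/d$, then $\delta^\star_{n,1}\asymp\delta_n$.
\item If $p$ is uniform on $N$ comparisons and $n,N\ge Cd$, then
\[
\delta^\star_{n,1}\asymp\sqrt{\frac dn}+\Big(\frac d{nN}\Big)^{1/3}+\frac d{N^2}.
\]
\item For fixed $d$ and $P$, as $n\to\infty$, the rates are as follows. The last row also assumes bounded features.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Frequencies & Links & Order of $\delta^\star_{n,s}$\\
\midrule
$p_k\asymp k^{-a}$, $1<a<2$ & $\cL_1$ & $n^{-1/(1+a)}$\\
$p_k\asymp k^{-2}$ & $\cL_1$ & $(n\log n)^{-1/3}$\\
$p_k\asymp k^{-a}$, $a>2$ & $\cL_1$ & $n^{-2/(4+a)}$\\
$p_k\asymp e^{-ak}$, $a>0$ & $\cL_1$ & $(\log n)^{-2}$\\
$p_k\asymp k^{-a}$, $1<a<2$ & $\cL_s$ & $n^{-s/(2s+a-1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
\end{corollary}

The change at $a=2$ reflects where the information lies. For $a<2$, it comes from ranks near $1/\delta$, where ties are common but labels are scarce. For $a>2$, it comes from ranks near $\delta^{-1/2}$, where the birthday effect produces the first ties.

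Part (ii) shows how long a discrete design behaves like a continuous one. The rate is $\sqrt{d/n}$ until $n\asymp dN^2$. It then slows to a cube-root rate, and it stops improving at $n\asymp N^5/d^2$. Thus $N\gtrsim\sqrt{n/d}$ distinct comparisons are necessary and sufficient for the parametric rate.

\section{Suboptimality of Bipartite Ranking (RSPO)}\label{sec:rspo}

RSPO maximizes the empirical area under the ROC curve (AUC) of $t_\theta$. It uses monotonicity, so it avoids the degeneracy of the OSPO objective in Proposition~\ref{prop:margin}. However, it weights a pair of comparisons by the product of their counts. A few noisy labels on a rare comparison can then decide the outcome if that comparison nearly ties with a very frequent one.

\begin{theorem}[RSPO is polynomially suboptimal]\label{thm:rspo}
Let $|\cY|=2$, with $y_0\ne y_1$ almost surely and $p_k\asymp k^{-a}$ for some $a>1$. Let the $\phi_k$ be iid $N(0,I_d)$ with $d\ge2$ fixed, and let $\Psi=\sigma$. For every $\ts$ and every $\beta>1/(2+a)$, any maximizer of the empirical AUC over the sphere satisfies
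\[
\liminf_{n\to\infty}\PP\big(|\hat\theta_{\rm RSPO}-\ts|>n^{-\beta}\big)\ge1/2,
\]
where the probability is over features and data.
\end{theorem}

The exponent $1/(2+a)$ is below the optimal one for every $a>1$. As $a\downarrow1$, the optimal exponent tends to $1/2$, while that of RSPO stays below $1/3$.

\section{Related Literature}\label{sec:related}

\paragraph*{Preference learning.}
The model, the policy target, and the learners we compare with are due to \citet{kallus}, who proves upper bounds. For linear rewards and a known link, \citet{zhu} obtain parametric rates without continuity of the design. \citet{zhang} allow an unknown link and use comparisons of newly generated trajectories to converge to a stationary policy. Our results concern offline data and show that discreteness alone separates known links from unknown ones.

\paragraph*{Econometric choice with discrete regressors.}
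The root-$n$ theory of single-index choice models \citep{kleinspady,sherman} assumes a continuous regressor. With finite support, the index is generally only set-identified \citep{horowitz}. \citet{komarova} computes such sets, mainly under a median restriction, and studies supports that become dense. \citet{blevins} and \citet{khan} study estimation of the identified set, the latter also for the rank correlation estimator of \citet{han} that underlies RSPO. These are the closest works we know. We are not aware of earlier optimal rates for the index on a countably infinite support, or of a finite-sample characterization in terms of the frequencies.

\paragraph*{Techniques.}
Matching on the index to remove a link is an idea of \citet{ahn} and earlier work on pairwise differences. Higher-order differencing appears in \citet{yatchew}. \citet{ellenberg} count near ties to bound the accuracy of noiseless ordinal embedding. Averaging over directions to control near ties in an arbitrary set is the argument behind projection theorems \citep{kaufman}. Using the \v Sid\'ak inequality to satisfy many slab constraints at once goes back to \citet{gluskin}. The mechanism in Theorem~\ref{thm:rspo} is related to cube-root asymptotics for maximum score \citep{kimpollard}, with a frequent comparison acting as a fixed threshold.

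\section{Conclusion}\label{sec:conclusion}

On discrete prompts, the cost of an unknown link is determined by the tail of the comparison frequencies. The guarantees of semiparametric preference optimization therefore cannot be extended to text on the strength of identification alone. What can be attained is the rate given by $\cN(\delta)\asymp d$, and matching attains it. Our upper bound concerns generic features and typical directions. For $s\ge2$, we have matched the bounds for Zipf exponents $1<a<2$. The exact rate for smooth links and lighter tails remains open.

\appendix

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line and depend only on the quantities allowed in the statement being proved.

\subsection{Proof of Lemma~\ref{lem:policy}}

The function $\mathcal K(\vartheta)=\E_x\KL(\pi_\vartheta\|\pi_{\rm ref})$ is $C^1$ with gradient $\Sigma_\vartheta\vartheta$, where $\Sigma_\vartheta=\E_x\mathrm{Cov}_{\pi_\vartheta}(\varphi)$. This matrix is positive definite because the $\phi_k$ span $\R^d$. Hence $b\mapsto\mathcal K(b\theta)$ has positive derivative for $b>0$. By the implicit function theorem, $b_\theta$ is $C^1$ on the sphere, so it is Lipschitz and bounded away from $0$ and $\infty$. The upper bound follows since $\sum_y|\nabla_\vartheta\pi_\vartheta(y\mid x)|\le2\max_y|\varphi(x,y)|$.

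For the lower bound, fix $d$ comparisons whose features form a basis. For each of them, $\ip{b_\theta\theta}{\phi_k}$ is a constant plus the log-ratio of two entries of $\pi_{\kappa,\theta}$. These finitely many entries are bounded away from zero and have positive weight in $\|\cdot\|_1$. Therefore $|b_\theta\theta-b_{\theta'}\theta'|\le C\|\pi_{\kappa,\theta}-\pi_{\kappa,\theta'}\|_1$. Normalization is Lipschitz away from the origin, which completes the proof.\qed

\subsection{Elementary properties of $\cN_s$}

Let $\Gamma_r(N)=\sum_{k\le N}\min(1,k^sr)$, extended to real $N\ge0$ by linear interpolation. This function is convex. For integer $N$ and real $x\ge0$,
\begin{equation}\label{eq:Gamma}
\frac{N\min(1,N^sr)}{s+1}\le\Gamma_r(N)\le N\min(1,N^sr),\qquad2\Gamma_r(x)\le\Gamma_r(2x)\le2^{s+1}\Gamma_r(x).
\end{equation}
The first inequality uses $\min(1,k^sr)\ge(k/N)^s\min(1,N^sr)$. The last two follow from $\Gamma_r'(x)=\min(1,\lceil x\rceil^sr)$.

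\begin{lemma}[Growth]\label{lem:growth}
For $0<r'\le r$, we have $\cN_s(r)\ge\min\{(r/r')\cN_s(r'),\ r^{-1/s}/(s+1)\}$. The same holds for $\hN$.
\end{lemma}
\begin{proof}
If both factors of some term $k$ equal $1$ at $r$, then $\cN_s(r)\ge\Gamma_r(k)\ge k/(s+1)$ and $k\ge r^{-1/s}$. Otherwise every term has a factor below $1$ at $r$. Passing to $r'$ then multiplies each term by at most $r'/r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Supporting lemmas}

We use two standard facts. First, for $\theta$ uniform on the sphere and $\Delta\ne0$,
\begin{equation}\label{eq:anti}
\PP(|\ip\theta\Delta|\le u)\le u\sqrt d/|\Delta|.
\end{equation}
Second, for a centered Gaussian measure $\nu$, a symmetric convex set $K$, and a slab $S=\{g:|\ip g\Delta|\le u\}$,
\begin{equation}\label{eq:sidak}
\nu(K\cap S)\ge\nu(K)\nu(S)
\end{equation}
\citep{sidak,khatri}. In particular, conditioning on $K$ makes $|\ip g\Delta|$ stochastically smaller.

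Put $\lambda=1-1/L$. If $f$ is odd and $\lambda$-Lipschitz, then $u\mapsto\sigma(u+f(u))$ belongs to $\cL_1$. We use signed indices, with $\phi_{-k}=-\phi_k$, $\phi_0=0$, and $\Delta_{jk}=\phi_k-\phi_j$.

\begin{lemma}[Interpolation with priorities]\label{lem:interp}
Let the real sequences $(t_k)_{k\in\mathbb Z}$ and $(v_k)_{k\in\mathbb Z}$ be odd in $k$, and let $J\ge1$ be an integer. There is an odd $\lambda$-Lipschitz function $f$ such that, for all $k\ge1$,
\[
|f(t_k)-v_k|\le\max\{E_k,\ |v_k|\,\ind{k>J}\},\qquad E_k=\max_{|j|\le\min(k-1,J)}\big(|v_k-v_j|-\lambda|t_k-t_j|\big)_+.
\]
\end{lemma}
\begin{proof}
Exchanging $k$ with $-k$ where necessary, assume $t_k\ge0$ for $k\ge0$. Start with $f=0$ on $[0,\infty)$. For $j=J,J-1,\dots,0$ in turn, replace each $f(u)$ by its projection onto
\[
I_j(u)=\big[v_j-\lambda|u-t_j|,\ v_j+\lambda|u-t_j|\big].
\]
Each step preserves the Lipschitz constant. The last step gives $f(0)=0$, so the odd extension is also $\lambda$-Lipschitz.

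Let $I$ be the interval centered at $v_k$ whose radius is the claimed bound. We have $f(t_k)\in I$ just after step $k$ if $k\le J$, and at the start if $k>J$. Every later step projects $f(t_k)$ onto an interval $I_j(t_k)$ that meets $I$, by the definition of $E_k$. Such a projection maps $I$ into itself.
\end{proof}

\begin{lemma}[Locating a perturbed direction]\label{lem:ball}
Let $\delta\le1$ and let $V\subseteq\R^d$ be a subspace of dimension $l+1$, where $l\ge d/2$. Let $\theta$ be uniform on the sphere, with projection $\theta_V$ on $V$. Let $g$ be an independent centered Gaussian vector in $V$ with variance $\tau^2=\delta^2/d$ in each direction. For every randomized function $\hat\theta$ of $\theta+g$ and every $c\le1/20$,
\[
\PP\big(|\hat\theta-\theta|\le c\delta,\ |\theta_V|^2\ge\tfrac12\big)\le(20c)^{d/2}.
\]
\end{lemma}
\begin{proof}
Condition on the randomization and on $\theta-\theta_V$, and suppose $R=|\theta_V|$ satisfies $R^2\ge1/2$. Then $\theta_V$ is uniform on an $l$-dimensional sphere of radius $R$, and $\hat\theta$ is a function of $y=\theta_V+g$. For each $y$, the successful values of $\theta_V$ lie in a cap of geodesic radius $\pi c\delta$. The area of this cap is at most the volume of a Euclidean $l$-ball of the same radius, hence at most $(2\pi e/l)^{l/2}(\pi c\delta)^l$.

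Using $|y-\theta_V|\ge||y|-R|$ and polar coordinates, the probability of success is at most
\[
\frac{(2\pi e/l)^{l/2}(\pi c\delta)^l}{(2\pi\tau^2)^{(l+1)/2}}\int_0^\infty(x/R)^le^{-(x-R)^2/2\tau^2}\,dx.
\]
Since $x/R\le e^{(x-R)/R}$, the integral is at most $\sqrt{2\pi}\,\tau e^{l^2\tau^2/2R^2}\le\sqrt{2\pi}\,\tau e^l$. The display is therefore at most $(\pi e\sqrt{ed/l}\,c)^l\le(20c)^l$.
\end{proof}

\subsubsection{Proof of the theorem}

\paragraph*{Step 1: The perturbation.}
Let $H=\#\{k:np_k\delta^2>1\}$. By \eqref{eq:Gamma},
\[
H\min(1,H\delta)\le2\cN(\delta)\le d/16.
\]
If $H\delta\le1$, let $V=\R^d$. Otherwise $2\le H\le d/16$, and we let $V=\{\phi_1,\dots,\phi_H\}^\perp$. In both cases $\dim V-1\ge d/2$. Let $\nu$ be the Gaussian law on $V$ from Lemma~\ref{lem:ball}, and define
\[
K_\theta=\big\{g:|\ip g{\Delta_{jk}}|\le\lambda|\ip\theta{\Delta_{jk}}|\text{ for all }|j|<k\le H\big\}.
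\]
We claim that
\begin{equation}\label{eq:cost}
\E_\theta[-\log\nu(K_\theta)]\le C\cN(\delta).
\end{equation}
If $H\delta>1$, then $\nu(K_\theta)=1$. Otherwise let $\ell(u)=-\log\PP(|N(0,1)|\le u)$, which is decreasing and integrable on $(0,\infty)$. The set $K_\theta$ is an intersection of at most $H^2$ slabs with $\Delta_{jk}\ne0$. By \eqref{eq:sidak},
\[
-\log\nu(K_\theta)\le\sum_{j,k}\ell(\lambda W_{jk}/\delta),\qquad W_{jk}=\sqrt d\,|\ip\theta{\Delta_{jk}}|/|\Delta_{jk}|.
\]
By \eqref{eq:anti}, $W_{jk}$ stochastically dominates a uniform variable on $[0,1]$. Each term thus has mean at most $(\delta/\lambda)\int_0^\infty\ell$. Since $H^2\delta\le2\cN(\delta)$, this proves \eqref{eq:cost}.

\paragraph*{Step 2: The link.}
Draw the features, then a uniform $\theta$, then $g\sim\nu(\cdot\mid K_\theta)$. Apply Lemma~\ref{lem:interp} with $t_k=\ip\theta{\phi_k}$, $v_k=\ip g{\phi_k}$, and $J=\lfloor1/\delta\rfloor$. Let $\Psi(u)=\sigma(u+f(u))$.

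For $k\le H$ we have $f(t_k)=v_k$. Indeed, if $H\delta\le1$, then $k\le J$, and $E_k=0$ because $g\in K_\theta$. If $H\delta>1$, then $v_j=0$ for all $|j|\le H$.

For $k>H$, we bound $E_k^2$ by a sum of at most $3\min(k,1/\delta)$ terms of the form
\[
\ip g\Delta^2\,\mathbb I\big[|\ip g\Delta|>\lambda|\ip\theta\Delta|\big],\qquad\Delta=\Delta_{jk}\ne0.
\]
Each term is nondecreasing in $|\ip g\Delta|$. By \eqref{eq:sidak}, its mean can only increase if we draw $g\sim\nu$ independently of $\theta$. Integrating first over $\theta$ with \eqref{eq:anti}, this mean is at most
\[
\frac{\sqrt d}{\lambda|\Delta|}\,\E_\nu|\ip g\Delta|^3\le\frac{2\delta^3|\Delta|^2}{\lambda d}.
\]
Similarly, the mean of $v_k^2$ given the features is at most $\delta^2|\phi_k|^2/d$. Since $k>J$ implies $k\delta>1$, Assumption~\ref{asm:scale} gives
\begin{equation}\label{eq:miss}
\E(f(t_k)-v_k)^2\le C\delta^2\min(1,k\delta).
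\end{equation}

\paragraph*{Step 3: Change of measure.}
Let $\PP$ be the joint law of the features, $\theta$, $g$, and data generated from $(\theta,\Psi)$. Define $\QQ$ in the same way, except that $g\sim\nu$ and the labels have log-odds $\ip{\theta+g}{\phi(w)}$.

On comparison $k$, the two log-odds are $t_k+f(t_k)$ and $t_k+v_k$. Both vanish when $y_0=y_1$. The divergence between Bernoulli laws with log-odds $a,a'$ is at most $(a-a')^2/8$. By the chain rule, \eqref{eq:cost}, and \eqref{eq:miss},
\[
\KL(\PP\|\QQ)\le C\cN(\delta)+C\sum_{k>H}np_k\delta^2\min(1,k\delta)\le C\cN(\delta)\le Cd.
\]
Let $A=\{|\hat\theta-\theta|\le c\delta,\ |\theta_V|^2\ge1/2\}$. Under $\QQ$ and given the features, the learner is a randomized function of $\theta+g$. Lemma~\ref{lem:ball} gives $\QQ(A)\le(20c)^{d/2}$. By data processing,
\[
\PP(A)\le\frac{\KL(\PP\|\QQ)+\log2}{\log(1/\QQ(A))}\le\frac18
\]
for small enough $c=c(B,L)$. Also $\E(1-|\theta_V|^2)\le1/16$, so $\PP(|\theta_V|^2<1/2)\le1/8$. Hence $\PP(|\hat\theta-\theta|>c\delta)\ge3/4$.

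Under $\PP$, the direction is uniform and independent of the features, and $\Psi$ always lies in $\cL_1$. The supremum over links in $R_1$ is at least the average over our random link.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

We repeat the argument with $V=\R^d$ and with $K=\{|g|\le2\delta\}$ in place of $K_\theta$. Then $\nu(K)\ge3/4$, and $|v_k|\le2B\delta$ on $K$.

Let $h=A\delta^{1/s}$ for a constant $A\ge1$. Fix a smooth, even, nonnegative $\chi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\chi(u-i)=1$. For $i\ge1$, let $j(i)$ be a signed index of least absolute value with $|t_{j(i)}-ih|\le h$, or $j(i)=0$ if there is none. Put $j(0)=0$ and $j(-i)=-j(i)$, and define
\[
f(u)=\sum_{i\in\mathbb Z}v_{j(i)}\,\chi(u/h-i).
\]
This function is odd, and $\|f^{(l)}\|_\infty\le C\delta h^{-l}\le C/A$ for $1\le l\le s$. For large $A$, the link $\sigma(u+f(u))$ therefore lies in $\cL_s$.

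If $\chi(t_k/h-i)>0$, then $|j(i)|\le k$ and $|t_{j(i)}-t_k|\le2h$. It follows that
\[
|f(t_k)-v_k|\le\max_{|j|\le k}2\delta|\Delta_{jk}|\,\mathbb I\big[|\ip\theta{\Delta_{jk}}|\le2h\big].
\]
By \eqref{eq:anti} and $|\Delta_{jk}|\le2B$, the mean square is at most $C\delta^2\min(1,kh)$. Thus $\KL(\PP\|\QQ)\le\log(4/3)+C$, and Step 3 above gives the first claim.

For the second claim, take $\delta=D/\sqrt n$ with $D$ arbitrarily large and fixed. The hypothesis becomes $D^2\sum_kp_k\min(1,k\delta^{1/s})\le1$, which holds for large $n$ by dominated convergence.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that the counts reflect the frequencies, that enough groups form, and that each round reduces the error.

\subsubsection{Supporting lemmas}

\begin{lemma}[Counts]\label{lem:counts}
There are $c,C>0$, depending on $s$ and $|\cY|$, such that $\PP(\hN(\delta)\ge c\cN_s(\delta))\ge9/10$ whenever $\delta\le1$ and $\cN_s(\delta)\ge C$.
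\end{lemma}
\begin{proof}
Define $F$ like $\hN(\delta)$, but using the sorted counts of all comparisons, before any are discarded. Let $Q=\binom{|\cY|}2$. The $k$th largest kept count is at least the $(Q(k-1)+1)$th largest count overall. Hence $\hN(\delta)\ge Q^{-s-1}F$, and it suffices to bound $F$ from below.

\emph{Mean.} Write $\Gamma=\Gamma_\delta$. Let $\hat N(v)$ be the number of comparisons with count above $v$, and let $N(v)=\#\{k:np_k>v\}$. Then
\[
F=\delta^2\int_0^{\delta^{-2}}\Gamma(\hat N(v))\,dv,\qquad\cN_s(\delta)=\delta^2\int_0^{\delta^{-2}}\Gamma(N(v))\,dv.
\]
A binomial variable is at least the integer part of its mean with probability at least $1/2$. So $\E\hat N(v)\ge N(2v)/2$ for $v\ge1$. Jensen's inequality and \eqref{eq:Gamma} give $\E\Gamma(\hat N(v))\ge2^{-s-1}\Gamma(N(2v))$. For $v<1$,
\[
\E\hat N(v)\ge\sum_k(1-e^{-np_k})\ge\tfrac14\sum_k\min(2,np_k)=\tfrac14\int_0^2N(v')\,dv'.
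\]
Since $x-1/\delta\le\Gamma(x)\le x$, this yields $\E\Gamma(\hat N(v))\ge\frac14\int_0^2\Gamma(N(v'))\,dv'-1/\delta$. Integrating the two bounds gives $\E F\ge2^{-s-2}\cN_s(\delta)-1$.

\emph{Variance.} Let $N_l$ be the number of comparisons with count at least $l$. Then $F=\sum_{l\ge1}\alpha_l\Gamma(N_l)$, where $\alpha_l=\min(1,l\delta^2)-\min(1,(l-1)\delta^2)$ is nonincreasing. Deleting an observation of a comparison with count $l$ lowers $F$ by $D_l=\alpha_l\min(1,N_l^s\delta)\le1$. As $D_l$ is nonincreasing, these decrements sum over all observations to at most $\sum_lN_lD_l\le(s+1)F$. The Efron--Stein inequality gives $\Var F\le(s+1)\E F$, and Chebyshev's inequality completes the proof.
\end{proof}

In the next two lemmas we condition on the counts, which are independent of the features. We fix a unit vector $\theta$ and a radius $r\le r_0$ with $\hN(r)\ge1$, and consider one round started from $(\theta,r)$.

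\begin{lemma}[Groups]\label{lem:groups}
$\PP(M<c\hN(r))\le Ce^{-c\hN(r)}$, with constants depending on $(B,s,\epsilon)$.
\end{lemma}
\begin{proof}
Let $J=\lceil2/h\rceil$. For $N$ at most the number of kept comparisons, the number of groups contained in $\{1,\dots,N\}$ is
\[
\Pi(N)=\sum_{\text{cells }I}\Big\lfloor\frac{\#\{k\le N:u_k\in I\}}{q+1}\Big\rfloor.
\]
The $u_k$ are independent, and each falls in each cell with probability at least $2/(BJ)$. Discarding points only lowers $\Pi$, so we may assume that this probability is exact. A Poisson variable with mean $N/2$ is at most $N$ with probability at least $1/2$. Poissonization and monotonicity therefore give
\[
\E e^{-\Pi(N)}\le2\big(\E e^{-\lfloor Z/(q+1)\rfloor}\big)^J,\qquad Z\sim\mathrm{Poisson}(\mu),\quad\mu=N/(BJ).
\]
The inner expectation is at most $\exp(-c\min(\mu,\mu^{q+1}))$. For bounded $\mu$, this follows from the bound $1-(1-e^{-1})\PP(Z=q+1)$. For large $\mu$, it follows from the bound $e\,\E e^{-Z/(q+1)}$. Moreover,
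\[
J\min(\mu,\mu^{q+1})\ge cN\min(1,N^qr)\ge c\Gamma_r(N),
\]
where the last step uses $r>\epsilon$ if $q\ne s$. By Markov's inequality, $\Pi(N)\ge c\Gamma_r(N)$ except with probability $2e^{-c\Gamma_r(N)}$.

Take a union bound over the powers of two with $\Gamma_r(N)\ge2^{-s-2}\hN(r)$, and use the doubling bounds in \eqref{eq:Gamma}. Except with probability $Ce^{-c\hN(r)}$, we get $\Pi(N)\ge c\Gamma_r(N)$ for every $N$ with $\Gamma_r(N)\ge\hN(r)/2$. Finally, with $N_v=\#\{k:\omega_k(r)>v\}$,
\[
M=\int_0^1\Pi(N_v)\,dv,\qquad\hN(r)=\int_0^1\Gamma_r(N_v)\,dv.
\]
The levels with $\Gamma_r(N_v)<\hN(r)/2$ contribute at most half of the second integral.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Suppose $|\theta-\ts|\le r$, and write $\ts=\alpha\theta+b$ with $b\perp\theta$. There is an event for the features, not depending on $\Psi$, of probability at least $1-C^de^{-c\hN(r)}$, on which the following holds. For every $\Psi\in\cL_s$, with probability at least $1-C^de^{-c\hN(r)}$ over the labels,
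\[
\ip Gb\ge c_1|b|^2-C_1\epsilon r^2,\qquad|G|\le2C_1r.
\]
Here $0<c_1\le1\le C_1$ depend only on $(B,L,s)$, while $c,C$ may also depend on $\epsilon$.
\end{lemma}
\begin{proof}
Condition on the $u_k$. This fixes the groups, the weights, and the $a_k$. By Lemma~\ref{lem:groups} we may assume $M\ge c\hN(r)$. Write $\Av[W]=M^{-1}\sum_T\omega_TW_T$. Let $b=|b|e$ for a unit $e\perp\theta$, and put $\zeta_k=\ip e{\phi_k}$ and $Z_T=\sum_{k\in T}|\zeta_k|$. The true index is $t_k^\star=\alpha u_k+|b|\zeta_k$, and $|b|\le r$.

\emph{Features.} The pairs $(X_T,Z_T)$ are independent across groups and uniformly sub-Gaussian. We have $\E\ip e{X_T}^2\ge1/B$ and $|\ip e{X_T}|\le Z_T$. Choose a constant $A$ such that $\E[Z_T^2\,\ind{Z_T>A}]\le1/(2B)$.

Since $\omega_T\le1$, Bernstein's inequality shows that an $\Av$-average of independent, uniformly subexponential variables is within any fixed distance of its mean, except with probability $2e^{-cM}$. Hence, except with probability $C^de^{-cM}$,
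\begin{equation}\label{eq:gram}
\Av[XX^\top]\preceq C'I,\qquad\Av\big[\ip eX^2\,\ind{Z\le A}\big]\ge1/(4B),
\end{equation}
and, if $r\le\epsilon$,
\begin{equation}\label{eq:small}
\Av\big[Z^2\min(1,h+rZ)^2\big]\le C'\epsilon^2.
\end{equation}
The matrix bound uses a $1/4$-net of at most $9^d$ directions. The bound \eqref{eq:small} uses $h,r\le\epsilon$. Here and below, $C'$ denotes constants that do not depend on $\epsilon$. None of these events involves $\Psi$.

\emph{Signal.} We claim that for every $\Psi\in\cL_s$,
\[
\sum_{k\in T}a_k\Psi(t_k^\star)=\psi_T\ip b{X_T}+\varrho_T,
\]
where $0\le\psi_T\le L$, $\psi_T\ge\sigma'(L(1+A))/L$ when $Z_T\le A$, and $\Av[\varrho^2]\le C'\epsilon^2r^2$.

If $q=1$, the coefficients are $\pm(1,-1)/\sqrt2$. Let $\psi_T$ be the chord slope of $\Psi$ between the two values $t_k^\star$, or $1/4$ if they coincide. Then $\varrho_T=\psi_T\alpha\sum_{k\in T}a_ku_k$, so $|\varrho_T|\le Lh=L\epsilon r$. The lower bound on $\psi_T$ holds because $|t_k^\star|\le1+A$ when $Z_T\le A$.

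If $q=s\ge2$, let $\psi_T=\Psi'(\alpha u)$ for a point $u$ of the cell. The first $s$ derivatives of $\Psi$ are bounded, and the $a_k$ annihilate polynomials of degree below $s$. Taylor's theorem gives $|\sum_{k\in T}a_k\Psi(\alpha u_k)|\le C'h^s\le C'\epsilon r$. Since $\Psi'$ is bounded and Lipschitz,
\[
\big|\Psi(t_k^\star)-\Psi(\alpha u_k)-\psi_T|b|\zeta_k\big|\le C'r|\zeta_k|\min(1,h+r|\zeta_k|).
\]
The claim now follows from \eqref{eq:small}.

Given the features, the mean of $G$ is thus $\Av[\psi XX^\top]b+\Av[\varrho X]$. By \eqref{eq:gram}, the first term has norm at most $C'r$, and its inner product with $b$ is at least $c_1|b|^2$. By \eqref{eq:gram} and Cauchy--Schwarz, the second has norm at most $C'\epsilon r$.

\emph{Noise.} The variables $\xi_T=\sum_{k\in T}a_k(\bar z_k-\Psi(t_k^\star))$ are independent and centered. They are sub-Gaussian with variance proxy at most $1/\min_{k\in T}n_k\le r^2/\omega_T$. By \eqref{eq:gram}, every unit projection of $\Av[\xi X]$ has variance proxy at most $C'r^2/M$. A $1/2$-net gives $|\Av[\xi X]|\le\epsilon r$ except with probability $C^de^{-cM}$. Adding the three terms proves the lemma.
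\end{proof}

\subsubsection{Proof of the theorem}

\paragraph*{Step 1: Contraction.}
Let $c_0=1-r_0^2/4$ and set
\[
\gamma=\frac{c_0c_1}{8C_1^2},\qquad\epsilon=\frac{c_0c_1}{4C_1},\qquad\iota=\frac{\gamma c_0c_1}4.
\]
Suppose $D=|\theta-\ts|\le r$ and the conclusion of Lemma~\ref{lem:round} holds. We have $|b|^2=D^2(1-D^2/4)\ge c_0D^2$. Since $G\perp\theta$,
\[
|\theta+\gamma G-\ts|^2\le(1-2\gamma c_0c_1)D^2+2\gamma C_1\epsilon r^2+4\gamma^2C_1^2r^2\le(1-4\iota)r^2.
\]
Also $|\theta+\gamma G|\ge1$, so normalizing is a projection onto the unit ball and cannot increase the distance to $\ts$. The normalized vector is thus within $(1-2\iota)r$ of $\ts$. Rounding and normalizing again each move it by at most $\iota r/2$.

The new iterate is therefore within $(1-\iota)r$ of $\ts$. It is also the normalization of a lattice point within $r$ of $\ts$. By a volume comparison, there are at most $C^d$ such points.

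\paragraph*{Step 2: All rounds.}
Fix $\ts$ and the counts. Let $r_i=(1-\iota)^ir_0$, and let $i=0,\dots,I$ be the rounds that are run, if any. These are determined by the counts. Apply Lemma~\ref{lem:round} to every round and to each of the at most $C^d$ iterates that Step 1 allows in that round. These candidates depend on neither the features nor the labels. The total failure probability, for features and labels together, is at most
\[
C^d\sum_{i\le I}e^{-c\hN(r_i)}\le C^de^{-cC_0d/2}\sum_{i\le I}e^{-c\hN(r_i)/2}.
\]
By Lemma~\ref{lem:growth} and $\hN(r_I)\ge1$,
\[
\hN(r_i)\ge c\min\{(1-\iota)^{-(I-i)},\ (1-\iota)^{-i/s}\}.
\]
The last sum is therefore bounded by a constant. Choose $C_0$ so that the total is at most $1/10$.

\paragraph*{Step 3: Completing the proof.}
The initial vector is within $r_0$ of a uniform $\ts$ except with probability $1/20$. If $\cN_s(\delta)\ge Cd$ with $C$ large, Lemma~\ref{lem:counts} gives $\hN(\delta)\ge C_0d$ except with probability $1/10$. Outside all the failure events, induction gives $|\theta-\ts|\le r$ throughout the run. At termination $\hN(r)<C_0d\le\hN(\delta)$, so $r<\delta$.

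Only the label events depend on $\Psi$, and their probabilities are bounded uniformly over $\Psi$. We may therefore take the supremum over links before averaging over the features and $\ts$. This gives $R_s\le1/20+1/10+1/10=1/4$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

(i) Let $C\ge1$ be the constant of Theorem~\ref{thm:upper}, and suppose $\delta_n<1/(2C^2d)$. Lemma~\ref{lem:growth} gives $\cN(\delta_n/32)\le d/32$ and $\cN(C\delta_n)\ge Cd$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.

(ii) By \eqref{eq:Gamma}, $\cN(\delta)\asymp\min\{N,\ N^2\delta,\ n\delta^2,\ nN\delta^3\}$. Apply the same two theorems at a small and a large multiple of the stated rate.

(iii) For $p_k\asymp k^{-a}$, let $H=(n\delta^2)^{1/a}$. When $1\le H\le1/\delta$,
\[
\cN(\delta)\asymp H^2\delta+n\delta^2\sum_{k>H}k^{-a}\min(1,k\delta)\asymp
\begin{cases}
n\delta^{1+a},&a<2,\\
n\delta^3\log(e/(H\delta)),&a=2,\\
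n^{2/a}\delta^{1+4/a},&a>2.
\end{cases}
\]
The stated rates lie in this range and make these expressions of order one. For geometric frequencies and $n\delta^2\ge2$, with $\log(n\delta^2)\le1/\delta$, the same split gives $\cN(\delta)\asymp\delta\log^2(n\delta^2)$. The first four rows follow from (i).

For the last row, take $\delta=Dn^{-s/(2s+a-1)}$. We have $\sum_kp_k\min(1,k\delta^{1/s})\asymp\delta^{(a-1)/s}$, so Theorem~\ref{thm:smooth} applies for small $D$. For fixed $D$ and large $n$, every $k\ge\delta^{-1/s}$ has $np_k\delta^2\le1$. These terms give $\cN_s(\delta)\ge cn\delta^{2+(a-1)/s}$, so Theorem~\ref{thm:upper} applies for large $D$.\qed

\subsection{Proof of Theorem~\ref{thm:rspo}}

Write $U\lessapprox V$ if $\PP(U\le n^\varepsilon V)\to1$ for every $\varepsilon>0$. Let $\eta_i=\sigma(t_{\ts}(w_i))$, and in this proof let $\Delta_{ij}=\phi(w_i)-\phi(w_j)$. With probability tending to one, both labels occur and $\max_{i,j}|\Delta_{ij}|\le\log n$. The empirical AUC is then an increasing affine function of $S(\theta)=\sum_{i,j}z_i\,\sgn\ip\theta{\Delta_{ij}}$. We have
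\[
S(\theta)-S(\ts)=\sum_i\eta_iD_i(\theta)+\sum_i(z_i-\eta_i)D_i(\theta),\qquad D_i(\theta)=\sum_j\big(\sgn\ip\theta{\Delta_{ij}}-\sgn\ip{\ts}{\Delta_{ij}}\big).
\]
Call the two sums the drift and the noise. The drift equals
\[
\tfrac12\sum_{i,j}(\eta_i-\eta_j)\big(\sgn\ip\theta{\Delta_{ij}}-\sgn\ip{\ts}{\Delta_{ij}}\big)\le0.
\]

\paragraph*{Step 1: The objective near $\ts$.}
Let $r$ be a negative power of $n$. Let $Z_r$ count the pairs $(i,j)$ with $w_i\ne w_j$ and $|\ip{\ts}{\Delta_{ij}}|\le r|\Delta_{ij}|$. Only these pairs can change sign when $|\theta-\ts|\le r$.

For fixed $w\ne w'$, the vector $\phi(w)-\phi(w')$ is an isotropic Gaussian. By \eqref{eq:anti}, the corresponding event $F_{ww'}$ has probability at most $Cr$. Given the features, the mean of $Z_r$ is at most $n^2W$, where $W=\sum_{w\ne w'}P(w)P(w')\ind{F_{ww'}}$. For $1/a<v<1$,
\[
\E W^v\le Cr\Big(\sum_wP(w)^v\Big)^2\le Cr.
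\]
Taking $v$ close to $1/a$ and using Markov's inequality twice gives $Z_r\lessapprox n^2r^a$. Uniformly over $|\theta-\ts|\le r$, it follows that
\begin{equation}\label{eq:rspo}
\sum_iD_i(\theta)^2\le4nZ_r\lessapprox n^3r^a,\qquad|\text{drift}|\le Z_r\,r\log n\lessapprox n^2r^{1+a}.
\end{equation}
The vector $(D_i(\theta))_i$ is determined by the signs of $n^2$ linear forms, so it takes at most $n^{Cd}$ values. Let $\delta=n^{-\beta}$. Hoeffding's inequality, a union bound, and the sign of the drift give
\begin{equation}\label{eq:near}
\sup_{|\theta-\ts|\le\delta}S(\theta)-S(\ts)\lessapprox n^{3/2}\delta^{a/2}.
\end{equation}

\paragraph*{Step 2: A distant competitor.}
Let $r=n^{-\beta'}$ with $1/(2+a)<\beta'<\min(\beta,1/a)$, and fix a unit $\theta_1$ at distance $r$ from $\ts$. Put $K=\lceil r^{-1}\log n\rceil$. Consider the event that $|\phi_k-\phi_1|\le1$ and that $\theta_1$ and $\ts$ give $\phi_k-\phi_1$ opposite signs. Given $\phi_1$, these events are independent over $k\in(K,2K]$, and each has probability at least $c(\phi_1)r$ with $c(\phi_1)>0$. So one of them occurs with probability tending to one. Fix the first such $k$. With probability tending to one, at least $cnK^{-a}\to\infty$ observations $i$ have $\phi(w_i)=\phi_k$.

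For each such $i$, the observations with $\phi(w_j)=\phi_1$ contribute $np_1(1+o_P(1))$ in absolute value to $D_i(\theta_1)$. Every other contributing $j$ satisfies $|t_{\ts}(w_j)-\ip{\ts}{\phi_1}|\le2r\log n$. Almost surely, distinct $w$ have distinct indices, so the $P$-mass of these other $w$ tends to zero. They therefore contribute $o_P(n)$, and $|D_i(\theta_1)|\ge np_1/2$ with probability tending to one. Also $\eta_i\to\sigma(\ip{\ts}{\phi_1})\in(0,1)$.

Let $V_n$ be the variance of the noise at $\theta_1$, given the features and the $w_i$. We have shown that $n^3r^a\lessapprox V_n$. Since $\beta'<1/a$, we get $V_n/n^2\to\infty$ in probability, while each summand of the noise is at most $2n$ in absolute value. By the Berry--Esseen theorem, the noise exceeds $\sqrt{V_n}/\log n$ with probability tending to $1/2$.

Finally, $n^{3/2}r^{a/2}$ exceeds the drift bound in \eqref{eq:rspo} by a power of $n$, because $\beta'>1/(2+a)$. It exceeds the bound in \eqref{eq:near} by a power of $n$, because $\beta'<\beta$. Thus, with probability at least $1/2-o(1)$, $\theta_1$ has strictly larger empirical AUC than every $\theta$ within $\delta$ of $\ts$.\qed

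\end{document}
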